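# Path-Following Methods for Robust Control with Constraints Can Need Linearly Many Iterations in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract** An optimal affine disturbance feedback policy over a horizon $N$ solves a sparse quadratic program, for which Goulart, Kerrigan and Ralph showed that a primal-dual interior-point iteration costs $\mathcal O(N^3)$. We determine the worst-case number of iterations on this program. For every two-sided neighborhood of the central path of constant width, we construct one time-invariant plant, with six states, three inputs and a scalar disturbance, on which every method whose steps stay in the neighborhood needs $\Omega(N\log(1/\varepsilon))$ steps to reduce the duality gap from $1$ to $\varepsilon$. This holds for all large $N$ and all $\varepsilon$ between $2^{-N}$ and a small constant. Search directions are arbitrary, and the usual infeasible starts are allowed. For higher-order methods of degree up to a small multiple of $N$, the bound applies to the sum of the degrees. With a fourth input that is bounded on one side only, the bound extends to feasible Newton methods with a well-centered start in the one-sided wide neighborhood. From a central start, the classical short-step method attains the bound.

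**Keywords** Constrained control · robust optimization · predictive control · interior-point methods · lower bounds

## 1 Introduction

*The cost of robust predictive control*

This paper concerns the effort needed to compute feedback policies for a constrained linear system with bounded disturbances. If each input is an affine function of past disturbances, the admissible policies form a convex set [4, 8]. For box-bounded disturbances, the best policy over $N$ stages solves a quadratic program (QP) with $\Theta(N^2)$ variables and inequalities.

Goulart, Kerrigan and Ralph [9] split this QP into a nominal control problem and one perturbation problem for each disturbance component at each time. This reduces the work in an interior-point iteration from $\mathcal O(N^6)$ to $\mathcal O(N^3)$. To pass from the cost of an iteration to the cost of a solution, they appeal to the practical experience that iteration counts hardly depend on problem size. In their scaling experiment the solver took between 12 and 20 iterations. Later work has also concentrated on the single iteration. For ellipsoidal disturbances, the alternating method of [12] costs $\mathcal O(N^2)$ per iteration and converges locally when the disturbance is small.

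What is guaranteed is much weaker than what is observed. With $\nu$ inequalities, path following reduces the duality gap by a factor $\varepsilon$ in $\mathcal O(\sqrt\nu\log(1/\varepsilon))$ iterations [14, 19]. Here this gives $\mathcal O(N\log(1/\varepsilon))$. One might expect a far better bound to hold, since for a time-invariant plant the whole QP is generated by a fixed number of parameters, and all perturbation problems share the same dynamics.

*Lower bounds for interior-point methods*

For general linear programs, Todd and Ye [18] showed that a broad class of long-step methods can need $\Omega(\nu^{1/3})$ iterations to reduce the gap by a constant factor. Deza, Nematollahi and Terlaky [7] bent the central path of a Klee–Minty cube by adding many redundant inequalities. Mut and Terlaky [16] used such cubes to obtain a bound of $\nu^{1/2-\epsilon}$, for any $\epsilon>0$, for a predictor-corrector method. When very large coefficients are allowed, exponentially many line segments may be needed to follow the central path [1, 3], even for Markov decision processes [10]; see also [2].

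We borrow two ideas from this work: steering the path with redundant inequalities, and counting the pieces of any curve that stays near it. However, those constructions choose new data for each problem size. They do not apply to a family in which the plant is fixed and only the horizon grows, and we know of no earlier iteration lower bound for the robust control QP.

*Iteration counts in robust optimal control*

We show that the bound $\mathcal O(N\log(1/\varepsilon))$ cannot be improved for path following on the QP of [9], for any $\varepsilon$ between $2^{-N}$ and a small constant. Our plant depends on the width of the neighborhood used by the method. Neither the plant nor its initial state depends on $N$ or $\varepsilon$.

Theorem 1 treats methods that keep the complementarity products within constant factors of their mean. It allows arbitrary directions, the usual infeasible starts, and polynomial arcs of degree up to a small multiple of $N$. Theorem 2 removes the upper bound on the products for feasible Newton methods with a well-centered start, at the price of one unbounded input.

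The obstruction comes from the decomposition itself. A constraint at stage $k$ becomes $2k+1$ inequalities, so one state constraint contributes $\Theta(N^2)$ barrier terms over the horizon. We use these terms to force one closed-loop impulse response to change its phase. Then $\Omega(N)$ samples of this response change sign, and only a bounded number of them can do so at once.

*Contents*

Section 2 recalls the QP and defines the class of methods. Section 3 constructs the plant, and Section 4 proves the lower bounds. Section 5 shows that they are attained and discusses total work. Section 6 concludes. The technical estimates are proved in the appendices.

*Notation:* The vector of ones is $\mathbf 1$, a prime denotes transposition, and $f_1,f_2$ are the standard basis vectors of $\mathbb R^2$. An affine function of $d\in\mathbb R^N$ is written $F(d)=\hat F+\sum_p F[p]\,d_p$. In Section 4 and the appendices, $\mathcal O(\cdot)$ and $\Omega(\cdot)$ hide only absolute positive constants.

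## 2 Problem Statement

Consider the system
$$x_{i+1}=Ax_i+Bu_i+Ed_{i+1},\qquad |d_{i+1}|\le1,$$
with given $x_0$. The scalar disturbance $d_p$ is indexed by the first state that it affects. For all disturbances we require
$$(x_i,u_i)\in\mathcal Z:=\{(x,u)\mid Cx+Du\le b\}\quad(0\le i<N),\qquad x_N\in X_f:=\{x\mid Yx\le b_f\}.$$
These sets are described by $s$ and $r$ inequalities respectively.

### 2.1 The Sparse Quadratic Program

Under an affine policy $u_i=\hat u_i+\sum_{p=1}^iu_i[p]d_p$, the states are affine in $d$ and satisfy
$$\hat x_0=x_0,\quad \hat x_{i+1}=A\hat x_i+B\hat u_i,\qquad x_p[p]=E,\quad x_{i+1}[p]=Ax_i[p]+Bu_i[p]\quad(i\ge p).\tag{1}$$

A *row* $J$ is one scalar constraint at one stage $i(J)$. Its *margin* $F_J(d)$ is its right-hand side minus its left-hand side. The formulation of [9, eqs. (41)–(44)] is
$$\min\ V:=\tfrac12\hat x_N'P\hat x_N+\tfrac12\sum_{i=0}^{N-1}(\hat x_i'Q\hat x_i+\hat u_i'R\hat u_i)\tag{2a}$$
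subject to (1) and, for every row $J$,
$$\hat F_J-\sum_{p=1}^{i(J)}\delta_J^p\ge0,\tag{2b}$$
$$\delta_J^p\pm F_J[p]\ge0,\qquad 1\le p\le i(J).\tag{2c}$$
The variables are the undetermined quantities in (1) and the constraint contractions $\delta_J^p$. The number of inequalities is
$$\nu=sN^2+r(2N+1).$$
We write $z_J,\lambda_J$ for the slack and multiplier of (2b), and $z_J^{p\pm},\lambda_J^{p\pm}$ for those of (2c).

### 2.2 Path-Following Methods

Up to a constant in the cost, (2) has the form $\min\frac12\theta'\mathsf Q\theta$ subject to $\mathsf A\theta=\mathsf b$ and $\mathsf C\theta\le\mathsf d$. For a primal-dual point $w=(\theta,\pi,\lambda,z)$, define
$$\operatorname{res}(w):=(\mathsf Q\theta+\mathsf A'\pi+\mathsf C'\lambda,\ \ \mathsf A\theta-\mathsf b,\ \ \mathsf C\theta+z-\mathsf d),\qquad g:=\lambda'z,\qquad\mu:=g/\nu.$$
We call $g$ the *gap*, and we call $w$ *feasible* if $\operatorname{res}(w)=0$ and $\lambda,z>0$.

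Fix any reference point $w^0=(\theta^0,\pi^0,\kappa\mathbf 1,\kappa\mathbf 1)$ with $\kappa\ge1$. For $0<\gamma\le1\le\Gamma$ and $\beta\ge1$, let $\mathcal N(\gamma,\Gamma,\beta)$ be the set of points with $\lambda,z>0$ such that
$$\gamma\mu\le\lambda_jz_j\le\Gamma\mu\quad\text{for all }j,\tag{3a}$$
$$\operatorname{res}(w)=\vartheta\operatorname{res}(w^0)\quad\text{for some }0\le\vartheta\le\beta\mu/\kappa.\tag{3b}$$

Condition (3a) covers the Euclidean neighborhoods of short-step and predictor-corrector methods, and the symmetric neighborhood associated with centrality correctors [6]. Feasible points satisfy (3b) with $\vartheta=0$. The standard infeasible methods started at $w^0$ enforce the stronger condition $\vartheta\le\beta\mu/\kappa^2$ [19, Ch. 6]. Our bounds are uniform in $w^0$, which may depend on $N$.

An *arc of degree* $\ell\ge1$ is a curve $w(t)$, $t\in[0,1]$, whose coordinates are polynomials of degree at most $\ell$. A *path* is a continuous concatenation of finitely many arcs. A step along any direction, including a corrected direction as in [6, 13], is an arc of degree one. Power series methods [15] use arcs of higher degree.

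A *Newton step* with target $\bar\mu\ge0$ and length $\alpha\in(0,1]$ is $w^+=w+\alpha\Delta w$, where
$$\operatorname{res}(w+\Delta w)=0,\qquad\lambda_j\Delta z_j+z_j\Delta\lambda_j=\bar\mu-\lambda_jz_j\quad\text{for all }j.$$
This is the step of [9, eq. (55)]. It satisfies
$$\lambda_jz_j^++\lambda_j^+z_j=(2-\alpha)\lambda_jz_j+\alpha\bar\mu.\tag{4}$$
For such steps it is enough to impose (3) at the iterates.

**Lemma 1** *If both ends of a Newton step lie in $\mathcal N(\gamma,\Gamma,\beta)$, then so does the segment between them.*

*Proof* By (4), the $j$th product at $(1-t)w+tw^+$ is
$$(1-t)^2\lambda_jz_j+t(1-t)\big((2-\alpha)\lambda_jz_j+\alpha\bar\mu\big)+t^2\lambda_j^+z_j^+.$$
Each of the three terms lies between $\gamma$ and $\Gamma$ times its mean over $j$, which gives (3a). The residual factor is $(1-t)^2\vartheta+t(1-t)(2-\alpha)\vartheta+t^2\vartheta^+$, where $\vartheta^+=(1-\alpha)\vartheta$. Comparing it term by term with the mean product gives (3b). ∎

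## 3 A Plant with a Turning Impulse Response

Let $\rho\in(0,1/16]$, and let $G$ be the counterclockwise rotation of $\mathbb R^2$ through the angle $\varphi:=2\pi/\sqrt{200}$. The state and input are
$$x=(c,h^{(1)},h^{(2)},a,\xi)\in\mathbb R^6,\quad\xi\in\mathbb R^2,\qquad u=(q,u^{(1)},u^{(2)})\in\mathbb R^3.$$
With the abbreviation $e:=q-c$, the dynamics are
$$\begin{gathered}c_{i+1}=\rho c_i,\qquad h^{(1)}_{i+1}=d_{i+1},\qquad h^{(2)}_{i+1}=h^{(1)}_i,\\ a_{i+1}=a_i+e_i,\qquad\xi_{i+1}=G\big(\xi_i+u_i^{(1)}f_1+u_i^{(2)}Gf_2\big).\end{gathered}\tag{5}$$
The set $\mathcal Z$ is given by the 22 linear inequalities
$$e\le c,\tag{6a}$$
$$|u^{(j)}|\le(1+\rho)e,\qquad j=1,2,\tag{6b}$$
$$|h^{(j)}-u^{(j)}|\le1-e,\qquad j=1,2,\tag{6c}$$
$$y:=c+a+\tfrac18f_1'\xi\ge0,\tag{6d}$$
$$\|x\|_\infty\le4.\tag{6e}$$
The set $X_f$ is given by the 12 inequalities (6e). The weights are $Q=P=0$ and $R=I$. Initially $c_0=1$ and all other states vanish. We call this instance $\mathcal P_\rho$.

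The instance $\mathcal P_\rho^+$ has a fourth input $u^{(3)}$. This input has unit weight, does not enter the dynamics, and is subject only to $u^{(3)}\ge0$. In both instances $22N^2\le\nu\le24N^2$ for $N\ge25$.

**Lemma 2** *In both instances $(A,B)$ is stabilizable, $D$ and $E$ have full column rank, and the central path of (2) exists for every $N$. In $\mathcal P_\rho$ the set $\mathcal Z$ is compact.*

*Proof* The three inputs can move $(a,\xi)$ anywhere in one step, and the remaining eigenvalues are $\rho,0,0$. The rank conditions are immediate. Constraints (6b) and (6c) give $0\le e\le1$, and compactness follows.

Consider the policy $e_i=c_i/4$, $u_i^{(j)}=(1+\rho/2)e_ih_i^{(j)}$. It gives $0\le a_i\le1/2$ and $\|\xi_i\|_2\le3a_i$, and it satisfies (6) strictly. For $\mathcal P_\rho$, the feasible set of (2) is therefore bounded and strictly feasible, so the central path exists. The fourth input adds a separate block. Its central point is $\hat u_i^{(3)}=\sqrt{(2i+1)\mu}$, with zero feedback coefficients and contractions $2\hat u_i^{(3)}/(2i+1)$. ∎

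Thus $\mathcal P_\rho$ meets the standing assumptions of [9]. Since $c_i=\rho^i$, every solution of (1) satisfies
$$V\ge V^*+\sum_i\rho^i\hat e_i,\qquad V^*:=\tfrac12\sum_{i=0}^{N-1}\rho^{2i}.\tag{7}$$
The policy with $e_i=0$ and all $u_i^{(j)}=0$ is admissible and has cost $V^*$.

*Informal description*

The barrier terms of (6d) favor a large value of $a=\sum e_i$. At gap $g$, the cost and (6a) limit $\hat e_i$ to about $\min\{g\rho^{-i},\rho^i\}$. As $g$ falls from $\rho^{2p}$ to $\rho^{2p+2}$, the dominant term of $a$ therefore passes from $e_p$ to $e_{p+1}$.

Constraints (6b) and (6c) force $u^{(1)}_i\approx\hat e_id_i$ and $u_i^{(2)}\approx\hat e_id_{i-1}$. The response of the oscillator to $d_p$ is then close to $G^{k-p}(\hat e_pf_1+\hat e_{p+1}f_2)$, and it turns through almost a right angle. In the next range of gaps, the same happens to the response to $d_{p+1}$.

## 4 Lower Bounds on the Number of Iterations

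### 4.1 Multipliers in One Range of Gaps

Let $\rho_0\le1/16$ be a sufficiently small absolute constant. None of the constants hidden in $\mathcal O(\cdot)$ or $\Omega(\cdot)$ depends on it.

**Assumption 1** The parameters and the integer $p$ satisfy
$$\rho\le\rho_0\gamma,\qquad N\ge\max\{\beta,\Gamma/\gamma^2\}/\rho_0,\qquad p_0\le p\le N/8,$$
where $p_0:=2+\lceil\log\beta/\log(1/\rho)\rceil$.

Define the sets of stages
$$K:=\{\lceil N/2\rceil,\dots,N-1\},\qquad K_p:=\{k\in K\mid(k-p)\varphi\bmod2\pi\in[\pi/6,\pi/3]\}.$$
Since $\varphi<\pi/6$ and $15\varphi>2\pi$, any 15 consecutive elements of $K$ include one of $K_p$. Hence $|K_p|\ge N/40$.

For $k\in K$, let $J$ be the row (6d) at stage $k$, and put
$$L_k:=\lambda_J^{p-}+\lambda_J^{p+},\qquad S_k:=\lambda_J^{p-}-\lambda_J^{p+}.$$
We call stage $k$ *undecided* if $|S_k|\le L_k/2$.

The next two lemmas hold for both $\mathcal P_\rho$ and $\mathcal P_\rho^+$, under Assumption 1, at every point of $\mathcal N(\gamma,\Gamma,\beta)$ with
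$$\rho^{2p+2}\le g\le\rho^{2p}.\tag{8}$$
They are proved in Appendices B.1 and B.2.

**Lemma 3** *(i) For every $k\in K$ we have $L_{\min}\le L_k\le L_{\max}$, where $L_{\min}=\Omega(\gamma\rho^{p+1}/N)$ and $L_{\max}=\mathcal O(\Gamma\rho^p/(\gamma N))$ do not depend on the point.*

*(ii) For every $k\in K_p$, we have $S_k>L_k/2$ if $g=\rho^{2p}$, and $S_k<-L_k/2$ if $g=\rho^{2p+2}$.*

**Lemma 4** *At most $\mathcal O(\Gamma/\gamma^2)$ stages in $K$ are undecided.*

### 4.2 Arbitrary Steps in a Two-Sided Neighborhood

From now on, $\rho$ is the largest power of $1/2$ that does not exceed $\rho_0\gamma$.

**Theorem 1** *Let $0<\gamma\le1\le\Gamma$ and $\beta\ge1$. There are constants $\chi=\chi(\gamma,\Gamma)>0$, $\varepsilon_0=\varepsilon_0(\gamma,\beta)\in(0,1)$ and $N_0=N_0(\gamma,\Gamma,\beta)$ such that the following holds for $\mathcal P_\rho$ and $\mathcal P_\rho^+$ whenever $N\ge N_0$ and $2^{-N}\le\varepsilon\le\varepsilon_0$.*

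*Consider a path in $\mathcal N(\gamma,\Gamma,\beta)$ that starts with gap at least $1$, ends with gap at most $\varepsilon$, and consists of arcs of degree at most $\chi N$. Then the degrees of its arcs sum to at least*
$$\chi N\log(1/\varepsilon).$$
*In particular, at least this many line segments are needed. The same bound holds for the number of Newton steps if only the iterates are required to lie in $\mathcal N(\gamma,\Gamma,\beta)$.*

*Proof* Fix $p$ as in Assumption 1 with $\rho^{2p+2}\ge\varepsilon$. Take the first point of the path with $g=\rho^{2p+2}$, and the last earlier point with $g=\rho^{2p}$. Call the part between them the $p$th *crossing*. It satisfies (8) throughout, and different crossings overlap at most in an endpoint.

Restrict the arcs to this crossing and reparameterize each affinely over $[0,1]$. On an arc of degree $\ell$, substitute
$$t=\tfrac12\big(1-\cos(\tau/\ell)\big),\qquad0\le\tau\le\pi\ell.$$
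If the degrees of these arcs sum to $\ell_p$, the crossing lasts a total time $\pi\ell_p$ in the variable $\tau$.

Bernstein's inequality states that a trigonometric polynomial $\psi$ of degree at most $\ell$ satisfies $\max|\psi'|\le\ell\max|\psi|$ [5]. On each arc, $S_k$ is such a polynomial in $\tau/\ell$. It is even, and $|S_k|\le L_k\le L_{\max}$. Therefore
$$|dS_k/d\tau|\le L_{\max}.$$

Let $k\in K_p$. By Lemma 3, $S_k$ starts above $L_{\min}/2$ and ends below $-L_{\min}/2$. It spends time at least $L_{\min}/L_{\max}=\Omega(\rho\gamma^2/\Gamma)$ between these values, and during that time stage $k$ is undecided. We integrate the number of undecided stages over the crossing and apply Lemma 4:
$$\frac N{40}\,\Omega(\rho\gamma^2/\Gamma)\le\pi\ell_p\,\mathcal O(\Gamma/\gamma^2).$$
Thus
$$\ell_p\ge\chi_1N,\qquad\chi_1=\Omega(\rho\gamma^4/\Gamma^2).\tag{9}$$

Set $\chi:=\chi_1/(8\log(1/\rho))$, so that $\chi\le\chi_1/4$. At most two arcs of a crossing extend beyond it. The arcs lying wholly inside it therefore have total degree at least $\chi_1N/2$.

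It remains to count the crossings. Put
$$\bar p:=\frac{\log(1/\varepsilon)}{2\log(1/\rho)},\qquad\varepsilon_0:=\rho^{4p_0+4}.$$
Since $2^{-N}\le\varepsilon\le\varepsilon_0$ and $\rho\le1/16$, we have $2p_0+2\le\bar p\le N/8$. Every integer $p$ with $p_0\le p\le\bar p-1$ gives a crossing, and there are at least $\bar p/2$ of them. The total degree is at least $\chi_1N\bar p/4=\chi N\log(1/\varepsilon)$.

Choose $N_0\ge1/\chi$ large enough for Assumption 1, so that arcs of degree one are allowed. The claim about Newton steps follows from Lemma 1. ∎

*Remark 1* The only irrational data are the entries of $G$. The proof uses two properties of $\varphi$: that $|K_p|\ge N/40$, and that $N$ consecutive multiples of $\varphi$ are $\Omega(1/N)$ apart on the circle. For the rotation with cosine $12/13$ and sine $5/13$, the first property holds for all large $N$. The second holds whenever $N$ is the denominator of a continued fraction convergent of the irrational number $\varphi/2\pi$. A fixed rational plant therefore gives the same bound for infinitely many horizons.

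### 4.3 Newton Steps in the One-Sided Neighborhood

Long-step methods require only $\lambda_jz_j\ge\gamma\mu$. We show that on $\mathcal P_\rho^+$ their Newton steps preserve an upper bound as well. The reason is that the mean product in the block of the fourth input falls as slowly as any single product can.

**Theorem 2** *Let $0<\gamma\le1\le\Gamma_0$. There are positive constants $\chi,\varepsilon_0,N_0$, depending only on $\gamma$ and $\Gamma_0$, such that the following holds for $\mathcal P_\rho^+$ whenever $N\ge N_0$ and $2^{-N}\le\varepsilon\le\varepsilon_0$.*

*Consider feasible iterates satisfying $\lambda_jz_j\ge\gamma\mu$ for all $j$, joined by Newton steps with arbitrary targets $\bar\mu\ge0$ and lengths $\alpha\in(0,1]$. Suppose that the first iterate has gap at least $1$ and satisfies $\lambda_jz_j\le\Gamma_0\mu$ for all $j$. Then at least $\chi N\log(1/\varepsilon)$ steps are needed to reach gap at most $\varepsilon$.*

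*Proof* Let the subscript $W$ denote the block of (2) that belongs to $u^{(3)}$. It has $N^2$ inequalities. Write $\omega_j:=\lambda_jz_j$, and let $\bar\omega$ be the mean of the products in this block. Then
$$\gamma\mu\le\bar\omega\le\nu\mu/N^2\le24\mu.\tag{10}$$

The block has no equality constraints and has zero right-hand side. Feasibility therefore gives $z_W=-\mathsf C_W\theta_W$ and $\mathsf Q_W\theta_W=-\mathsf C_W'\lambda_W$. With $v:=(\hat u_i^{(3)})_i$, any two feasible points satisfy
$$\lambda_W'z_W^+=(\lambda_W^+)'z_W=v'v^+,\qquad N^2\bar\omega=\|v\|_2^2.$$

For a given Newton step, define
$$H(\omega):=\frac{(2-\alpha)\omega+\alpha\bar\mu}{2\sqrt\omega}.$$
Summing (4) over the block and applying the Cauchy–Schwarz inequality to $v'v^+$ gives $\sqrt{\bar\omega^+}\ge H(\bar\omega)$. For every inequality $j$ of the QP, the arithmetic-geometric mean inequality applied to (4) gives $\sqrt{\omega_j^+}\le H(\omega_j)$. Since $H(\omega)$ is a nonnegative combination of $\omega^{1/2}$ and $\omega^{-1/2}$,
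$$\frac{\omega_j^+}{\bar\omega^+}\le\frac{H(\omega_j)^2}{H(\bar\omega)^2}\le\max\Big\{\frac{\omega_j}{\bar\omega},\frac{\bar\omega}{\omega_j}\Big\}\le\max\Big\{\frac{\omega_j}{\bar\omega},\frac{24}\gamma\Big\}.$$

Initially $\omega_j/\bar\omega\le\Gamma_0/\gamma$. By induction and (10), every iterate lies in $\mathcal N(\gamma,\Gamma,1)$ with $\Gamma=24\max\{\Gamma_0,24\}/\gamma$. Theorem 1 now applies. ∎

## 5 Tightness and Total Work

**Corollary 1** *Let $\gamma\le4/5$ and $\Gamma\ge5/4$, and start at the central point with gap $1$. In the settings of Theorems 1 and 2, the least number of line segments, respectively Newton steps, needed to reach gap at most $\varepsilon$ is $\Theta(N\log(1/\varepsilon))$.*

*Proof* Only the upper bound remains. We recall the short-step argument [14, 19]. The Newton equations are solvable by [9, Lemma 1].

Suppose that a feasible point satisfies $\|\omega-\tilde\mu\mathbf 1\|_2\le\tilde\mu/10$, where $\omega$ is its vector of products. Take a full Newton step with target $\bar\mu=(1-1/(10\sqrt\nu))\tilde\mu$. Then $\|\omega-\bar\mu\mathbf 1\|_2\le\tilde\mu/5$. Since $\Delta\lambda'\Delta z=\Delta\theta'\mathsf Q\Delta\theta\ge0$,
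$$\sum_j|\Delta\lambda_j\Delta z_j|\le\frac12\sum_j\frac{(\bar\mu-\omega_j)^2}{\omega_j}\le\frac{\tilde\mu}{45}\le\frac{\bar\mu}{10}.$$
The products stay positive along the step, and the new point satisfies the hypothesis with $\bar\mu$ in place of $\tilde\mu$. All iterates lie in $\mathcal N(4/5,5/4,1)$, and by Lemma 1 so do the segments. The gap falls below $\varepsilon$ after $\mathcal O(\sqrt\nu\log(1/\varepsilon))$ steps. ∎

At the cubic cost per iteration of [9], the best method in these classes takes order $N^4\log(1/\varepsilon)$ operations on our plants. For comparison, the problem without disturbances has $\mathcal O(N)$ inequalities. It needs $\mathcal O(\sqrt N\log(1/\varepsilon))$ iterations, each of cost $\mathcal O(N)$ [17].

Better linear algebra and higher-order steps can together save at most one factor of $N$, as long as the steps are formed explicitly. Writing down an arc of degree $\ell$ takes $\Omega(\ell N^2)$ operations. Any such method covered by Theorem 1 therefore performs $\Omega(N^3\log(1/\varepsilon))$ operations, even if its factorizations are free.

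*Remark 2* These bounds concern path following on the formulation (2), with $\varepsilon$ the total gap $\lambda'z$. They do not say that the instances are hard for all algorithms: an optimal policy is displayed after (7). They also do not cover reweighted barriers [11], methods that first delete constraints, or solvers that enforce no neighborhood. There is thus no conflict with the experiments of [9] on random plants.

## 6 Conclusions and Future Work

Time invariance and fixed dimensions do not improve the worst-case iteration count of path following on the sparse robust control QP. For the methods and accuracies considered here, the optimal count from a central start is $\Theta(N\log(1/\varepsilon))$. A guarantee with slower growth in $N$ needs further assumptions on the plant, a different formulation, or a method outside these classes.

Some questions remain open. In our example the origin lies on the boundary of $\mathcal Z$, the state weights vanish, and the terminal set is not designed to be invariant. It would be useful to know which additional design assumptions exclude linear growth. We also do not know whether Theorem 2 holds for infeasible starts or with compact $\mathcal Z$, or whether one plant can serve for every $\gamma$.

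## A Consequences of the Neighborhood Conditions

Throughout the appendices, Assumption 1 holds and $w\in\mathcal N(\gamma,\Gamma,\beta)$ satisfies (8).

### A.1 Scales

Define
$$t_i:=\min\{g\rho^{-i},\rho^i\},\qquad T:=\max\{t_p,t_{p+1}\},\qquad\sigma:=\vartheta\kappa,\qquad\eta:=2N\beta\mu.$$
By (8), $t_i=g\rho^{-i}$ for $i\le p$ and $t_i=\rho^i$ for $i>p$. Hence
$$T,\ g/T\in[\rho^{p+1},\rho^p],\qquad\sum_{i\ne p,p+1}t_i\le4\rho T.\tag{11}$$

We have $\beta g/(12N)\le\eta\le\beta g/(11N)$. Also $\beta g\le\rho^{p+2}$, because $p\ge p_0$. It follows that
$$\vartheta\le\sigma\le\beta\mu\le1/\nu,\qquad N\eta\le\rho T,\qquad\rho^{N/2}\le\eta\le g/2.\tag{12}$$
The lower bound on $\eta$ uses $g\ge\rho^{N/4+2}$ and the fact that $N\ge1/\rho_0$ is large.

### A.2 Identities for One Row

The point $\bar w:=(w-\vartheta w^0)/(1-\vartheta)$ has zero residual, although its slacks and multipliers need not be positive. From here on, all states, inputs and margins are those of the policy $\bar\theta$, which satisfies (1) exactly. We have
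$$z=(1-\vartheta)\bar z+\sigma\mathbf 1,\qquad\lambda=(1-\vartheta)\bar\lambda+\sigma\mathbf 1.$$

Let $J$ be a row at stage $i$. Its worst-case margin is $\underline F_J:=\hat F_J-\sum_j|F_J[j]|$. The definitions of the slacks, and stationarity in $\delta_J^j$, give for $1\le j\le i$
$$z_J^{j+}-z_J^{j-}=2(1-\vartheta)F_J[j],\qquad\lambda_J^{j+}+\lambda_J^{j-}=\lambda_J+\sigma=:L_J,\tag{13}$$
$$M_J:=z_J+\sum_{j=1}^i\min\{z_J^{j+},z_J^{j-}\}=(1-\vartheta)\underline F_J+(i+1)\sigma.\tag{14}$$
Since $M_J>0$, every row with $i<N$ satisfies
$$\underline F_J\ge-\eta,\qquad\underline F_J/2\le M_J\le\max\{\underline F_J,0\}+\eta.\tag{15}$$

Each slack in (14) has a multiplier of at most $L_J$. In each pair, one multiplier is at least $\lambda_J/2$. Thus (3a) gives
$$(i+1)\gamma\mu/M_J\le L_J\le(2i+1)\Gamma\mu/M_J+\sigma.\tag{16}$$

For $i\ge p$, put $S_J:=\lambda_J^{p-}-\lambda_J^{p+}$. Then
$$S_JF_J[p]\ge L_J|F_J[p]|-2\Gamma\mu.\tag{17}$$
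Indeed, if $F_J[p]\ge0$, then $z_J^{p+}\ge F_J[p]$ by (13). Hence $\lambda_J^{p+}F_J[p]\le\Gamma\mu$, while $S_J=L_J-2\lambda_J^{p+}$. The other sign is symmetric.

For the row (6d) at stage $k$, we replace the subscript $J$ by $k$. This agrees with the notation of Section 4.1.

### A.3 Comparison with an Admissible Policy

Let $\tilde\theta$ be an admissible policy, with $u^{(3)}=0$ if that input is present. Give it the smallest contractions allowed by (2c), and let $\tilde z\ge0$ be its slack vector. We claim that
$$V(\bar\theta)+\lambda'\tilde z\le V(\tilde\theta)+2g.\tag{18}$$

Stationarity at $\bar w$ and convexity give
$$\bar\lambda'(\tilde z-\bar z)=\nabla V(\bar\theta)'(\tilde\theta-\bar\theta)\le V(\tilde\theta)-V(\bar\theta).$$
By (12), $\nu\sigma^2\le\sigma\le\beta g/\nu$, so
$$\bar\lambda'\bar z\le(g+\nu\sigma^2)/(1-\vartheta)^2\le3g/2.$$
The entries of $\tilde z$ that belong to one row sum to the largest margin of that row over all disturbances, which is $\mathcal O(1)$. Since $\bar\lambda\ge\lambda-2\sigma\mathbf 1$,
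$$\bar\lambda'\tilde z\ge\lambda'\tilde z-\mathcal O(N\sigma)\ge\lambda'\tilde z-g/2,$$
where the last step uses $N\ge\beta/\rho_0$. These three inequalities prove (18).

## B Estimates for the Turning Response

### B.1 Size and Phase of the Response (Proof of Lemma 3)

*Upper bounds on the inputs.* By (15) and (6b), $e_i(d)\ge-\eta$ on the cube $\|d\|_\infty\le1$. Apply (18) to the policy of cost $V^*$ and use (7). This gives $\sum_i\rho^i\hat e_i\le2g$, and so $\rho^i\hat e_i\le2g+2\eta\le3g$ for each $i$. By (6a) and (15), also $\hat e_i\le\rho^i+\eta$. Hence $\hat e_i\le3t_i+\eta$.

Since $e_i(d)=2\hat e_i-e_i(-d)\le2\hat e_i+\eta$, another use of (6b) gives, on the whole cube,
$$|e_i|+|u_i^{(1)}|+|u_i^{(2)}|=\mathcal O(t_i+\eta).\tag{19}$$

*The inputs at stages $p$ and $p+1$.* Let $i\in\{p,p+1\}$ and $d\in\{\pm1\}^N$. As $i\ge2$, we have $h_i^{(1)}=d_i$ and $h_i^{(2)}=d_{i-1}$. Constraints (6b) and (6c) hold up to $\eta$, so
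$$e_i-\eta\le h_i^{(j)}u_i^{(j)}\le(1+\rho)e_i+\eta.$$
With (19) and (12), this gives
$$u_i^{(j)}=h_i^{(j)}e_i+\mathcal O(\rho T).\tag{20}$$

Average (20) over $d$ and $-d$, and multiply by $h_i^{(j)}$. Because the inputs are affine in $d$, the result is
$$e_i(d)-\hat e_i=h_i^{(j)}\hat u_i^{(j)}+\mathcal O(\rho T),\qquad j=1,2.$$
Subtracting the two cases gives $d_i\hat u_i^{(1)}-d_{i-1}\hat u_i^{(2)}=\mathcal O(\rho T)$ for all choices of signs. Both nominal inputs are therefore $\mathcal O(\rho T)$, and
$$e_i=\hat e_i+\mathcal O(\rho T),\qquad u_i^{(j)}=\hat e_ih_i^{(j)}+\mathcal O(\rho T).$$

By (11), (12) and (19), the quantities $e_i,u_i^{(1)},u_i^{(2)}$ at all other stages have total size $\mathcal O(\rho T)$. Put $\bar e:=\hat e_p+\hat e_{p+1}$. For $k\in K$, the dynamics (5) now give, at every vertex $d$,
$$a_k=\bar e+\mathcal O(\rho T),\qquad\xi_k=\sum_{i=p}^{p+1}\hat e_iG^{k-i}(d_if_1+d_{i-1}Gf_2)+\mathcal O(\rho T).$$
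Multiplying by $d_p$ and averaging over the vertices yields
$$a_k[p]=\mathcal O(\rho T),\qquad\xi_k[p]=G^{k-p}(\hat e_pf_1+\hat e_{p+1}f_2)+\mathcal O(\rho T).\tag{21}$$
Moreover $0<c_k\le\eta$ and $\hat e_i\ge-\eta$. Thus $\|\xi_k\|_2\le2\bar e+\mathcal O(\rho T)$, and
$$\tfrac34\bar e-\mathcal O(\rho T)\le y_k(d)\le\tfrac54\bar e+\mathcal O(\rho T).\tag{22}$$

*A lower bound on $\bar e$.* Choose $i\in\{p,p+1\}$ with $t_i=T$. Consider the policy with $e_i=T$ and $u_i^{(j)}=Th_i^{(j)}$ for $j=1,2$, and with these quantities zero at all other stages. It is admissible, and its cost is
$$V^*+\rho^iT+T^2/2\le V^*+3g/2.$$
Its worst-case margin is at least $3T/4$ in the rows (6d) at stages in $K$. It is at least $2$ in all rows (6e), including the terminal ones. Call the rows of these two kinds *passive*.

By (7), $V(\bar\theta)\ge V^*-2\eta\ge V^*-g$. So (18) gives $\lambda'\tilde z\le9g/2$. There are $\mathcal O(N)$ passive rows, and $N\sigma\le g$. Therefore
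$$\sum_{J\text{ passive}}L_J=\mathcal O(g/T).\tag{23}$$

In particular, some $k\in K$ has $L_k=\mathcal O(g/(NT))=\mathcal O(N\mu/T)$. For this $k$, (16) gives $M_k=\Omega(\gamma T)$. Since $\rho\le\rho_0\gamma$ with $\rho_0$ small, (15) and (22) imply the lower bound in
$$\Omega(\gamma T)\le\bar e\le\mathcal O(T).\tag{24}$$
The upper bound comes from (19).

*Proof of (i).* By (15), (22) and (24), every $k\in K$ satisfies $\Omega(\gamma T)\le M_k\le\mathcal O(T)$. Using (16) and $\sigma\le N\mu$, we obtain
$$\Omega(\gamma N\mu/T)\le L_k\le\mathcal O\big(\Gamma N\mu/(\gamma T)\big).\tag{25}$$
As $N\mu/T=(N/\nu)(g/T)$, part (i) follows from (11).

*Proof of (ii).* By (21),
$$8y_k[p]=\hat e_p\cos((k-p)\varphi)-\hat e_{p+1}\sin((k-p)\varphi)+\mathcal O(\rho T).$$
For $k\in K_p$, both the sine and the cosine are at least $1/2$.

If $g=\rho^{2p}$, then $t_{p+1}=\rho T$. So $\hat e_{p+1}=\mathcal O(\rho T)$, and (24) gives $y_k[p]\ge\Omega(\gamma T)$. If $g=\rho^{2p+2}$, then $t_p=\rho T$, and likewise $y_k[p]\le-\Omega(\gamma T)$.

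On the other hand, (25) gives, for all $k\in K$,
$$4\Gamma\mu/L_k=\mathcal O\big(\Gamma T/(\gamma N)\big).\tag{26}$$
Since $N\ge\Gamma/(\rho_0\gamma^2)$, we have $|y_k[p]|>4\Gamma\mu/L_k$ in both cases. Then (17) gives $S_ky_k[p]>L_k|y_k[p]|/2$, which proves (ii). ∎

### B.2 Few Stages Are Undecided (Proof of Lemma 4)

The error in (21) is too large to separate individual sign changes. We first show that, over $K$, the response differs from a constant plus a sinusoid by only $\mathcal O(\Gamma T/(\gamma N))$.

*Late feedback is negligible.* Fix $i\in K$, and let $U:=(e_i[p],u_i^{(1)}[p],u_i^{(2)}[p])$. The coefficients $c_i[p]$ and $h_i^{(j)}[p]$ vanish, because $i\ge p+2$. So $U$ is the coefficient of $d_p$ in the first three inputs. In the nine rows (6a)–(6c) at stage $i$, the coefficient $F_J[p]$ is a linear function of $U$.

Vary these three input coefficients in the direction $U$, let the states $x_k[p]$ follow (1), and keep all other variables fixed. The cost does not change, so stationarity at $\bar w$ gives
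$$\sum_JS_J\,\Delta F_J[p]=0.$$
In the nine rows at stage $i$, we have $\Delta F_J[p]=F_J[p]$. The only states affected are $a$ and $\xi$ at later stages, and they change by $\mathcal O(\|U\|_1)$. Every other affected row is therefore passive. From $|S_J|\le L_J$, (17), (23) and (11), we obtain
$$\sum_{\text{nine rows}}L_J|F_J[p]|\le18\Gamma\mu+\mathcal O(\rho^p)\|U\|_1.\tag{27}$$

The five rows (6a) and (6b) at stage $i$ have margins $\mathcal O(\eta)$, by (19) and $\rho^i\le\eta$. For these rows, (15) and (16) give
$$L_J=\Omega(\gamma N\mu/\eta)=\Omega(\gamma/\beta).$$
Their coefficients satisfy $\sum|F_J[p]|\ge\|U\|_1$. Finally, $\rho^p\le\rho^2/\beta\le\rho_0\gamma/\beta$, so the last term of (27) can be absorbed into the left-hand side. Hence
$$\|U\|_1=\mathcal O(\beta\Gamma\mu/\gamma).$$

Summed over $i\in K$, these norms total $\mathcal O(\Gamma\eta/\gamma)$, which is $\mathcal O(\Gamma T/(\gamma N))$ by (12). Let $k_0:=\min K$ and $\zeta:=G^{p-k_0}\xi_{k_0}[p]$. For all $k\in K$, the dynamics give
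$$y_k[p]=a_{k_0}[p]+\tfrac18f_1'G^{k-p}\zeta+\mathcal O\big(\Gamma T/(\gamma N)\big).\tag{28}$$

*Counting.* By (21) and (24), $\|\zeta\|_2=\Omega(\gamma T)$ and $8|a_{k_0}[p]|\le\|\zeta\|_2/2$. Let $\phi$ be the polar angle of $\zeta$.

If stage $k$ is undecided, then (17) gives $|y_k[p]|\le4\Gamma\mu/L_k$. By (26) and (28),
$$\Big|\cos\big((k-p)\varphi+\phi\big)+\frac{8a_{k_0}[p]}{\|\zeta\|_2}\Big|=\mathcal O\Big(\frac\Gamma{\gamma^2N}\Big).$$
The constant term on the left lies in $[-1/2,1/2]$, where the cosine has slope bounded away from zero. The angles $(k-p)\varphi$ of undecided stages thus lie in two arcs of the circle, each of length $\mathcal O(\Gamma/(\gamma^2N))$.

Let $1\le m<N$, and let $j$ be the integer nearest to $m/\sqrt{200}$. Since $200$ is not a square,
$$\Big|\frac m{\sqrt{200}}-j\Big|=\frac{|m^2-200j^2|}{\sqrt{200}\,(m+\sqrt{200}\,j)}\ge\frac1{130\,m}.$$
The angles of distinct stages are therefore at least $2\pi/(130N)$ apart. The two arcs contain $\mathcal O(\Gamma/\gamma^2)$ of them. ∎
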